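\documentclass{amsart}
\usepackage[utf8]{inputenc}
\usepackage{a4wide}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\norm}[1]{\| #1 \|}
\newcommand{\CC}{\mathbb C}
\newcommand{\RR}{\mathbb R}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\ds}{\,\mathrm{d}s}
\newcommand{\dt}{\,\mathrm{d}t}
\newcommand{\DD}{\mathscr D}
\newcommand{\LL}{\mathscr L}
\renewcommand{\Re}{\operatorname{Re}}

\begin{document}

\title[Observability from the averaged Hautus test]{Observability from the averaged Hautus test: a short proof for generators of small oscillation}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We give a short proof of the theorem of Haak, Hoang and Ouhabaz that the averaged Hautus test implies an averaged observability estimate on $[0,\tau]$ for skew-adjoint operators $A(t)$ of small oscillation and large enough $\tau$. If the test has resolvent constant $M$ and $\norm{A(t)-A(s)}\le L$, the identities of Parseval and Pythagoras give the estimate whenever $M^2(L^2+\pi^2/\tau^2)<1$. This is weaker than the original condition, and a transport system shows that the estimate can fail whenever the left-hand side exceeds $1$. We also prove the extension to evolution families with two-sided exponential bounds, under a smallness condition and the test on one vertical line, without using Hardy's inequality.
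\end{abstract}

\maketitle

\section{Introduction}

A system is exactly observable if its initial state can be recovered continuously from its output. For the autonomous system
\[
x'(t)+Ax(t)=0,\qquad x(0)=x_0,\qquad y(t)=Cx(t)
\]
on a Hilbert space $H$, this means that $\int_0^\tau\norm{y(t)}^2\dt$ dominates a positive multiple of $\norm{x_0}^2$. When $A$ and $C$ are matrices, the criterion of Hautus \cite{Hautus} asks that $C$ annihilate no eigenvector of $A$. Russell and Weiss \cite{RW} proposed a quantitative version for operators. It is not sufficient in general \cite{JZ1}, but it is sufficient for certain groups \cite{JZ2} and, with admissible $C$, for bounded analytic semigroups satisfying lower square function estimates \cite{HS}. For skew-adjoint $A$ the test reads
\[
\norm{x}^2\le m^2\norm{Cx}^2+M^2\norm{(i\xi+A)x}^2,\qquad \xi\in\RR,\ x\in\DD(A).
\]
Its sufficiency goes back to \cite{Liu,ZY} for bounded $C$. The argument of Burq and Zworski \cite{BZ} and Miller \cite[Theorem~5.1]{Miller} covers unbounded $C$ and gives exact observability in every time $\tau>\pi M$.

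This note concerns the non-autonomous system
\begin{equation}\label{eq:system}
x'(t)+A(t)x(t)=0,\qquad x(0)=x_0,\qquad y(t)=C(t)x(t),\qquad t\in[0,\tau],
\end{equation}
where the operators $A(t)$ have a common domain $\DD$ and generate an evolution family $U(t,s)$. Haak, Hoang and Ouhabaz \cite{HHO} introduced the \emph{averaged Hautus test}
\begin{equation}\label{eq:AH}\tag{AH}
\norm{x}^2\le\frac1\tau\int_0^\tau\Bigl(m^2\norm{C(s)x}^2+M^2\norm{(i\xi+A(s))x}^2\Bigr)\ds,
\qquad \xi\in\RR,\ x\in\DD,
\end{equation}
with constants $m,M>0$; it is their condition (AH.2). They assume in addition a bound on the oscillation of $A$,
\begin{equation}\label{eq:osc}
\norm{A(t)-A(s)}_{\LL(H)}\le L,\qquad s,t\in[0,\tau].
\end{equation}
Their main result \cite[Theorem~3.3]{HHO} states that, for skew-adjoint $A(t)$ and averaged admissible $C(t)$, these two conditions imply
\begin{equation}\label{eq:obs}
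\frac1\tau\int_0^\tau\!\!\int_0^\tau\norm{C(s)U(t,0)x}^2\dt\ds\ge\frac{\kappa_\tau}{m^2}\norm{x}^2,\qquad x\in\DD,
\end{equation}
with $\kappa_\tau>0$ depending only on $M$, $L$ and $\tau$, provided that
\begin{equation}\label{eq:old}
L<\frac1{\sqrt2\,M}\qquad\text{and}\qquad\tau>\frac{2\pi M}{\sqrt{1-2L^2M^2}}.
\end{equation}
For constant $C$, the estimate \eqref{eq:obs} is exact observability of \eqref{eq:system}.

We give a shorter proof. Like \cite{BZ,Miller,HHO}, we cut off the solution and apply the test one frequency at a time. That strategy and the sine cut-off are theirs, and in the autonomous case our argument is essentially the known one, with Fourier series in place of the Fourier transform. The simplification lies in the non-autonomous part. Cutting off the solution creates one error term, and replacing $A(t)$ by $A(s)$ creates another. In \cite{HHO} the two are separated by Young's inequality, after which the cut-off is optimized, and the loss is reduced by a further parameter. We observe that the two errors are orthogonal for the real inner product. No splitting or optimization is then needed, and one computation gives \eqref{eq:obs} with
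\begin{equation}\label{eq:kappa}
\kappa_\tau=\frac\tau2\Bigl(1-L^2M^2-\frac{\pi^2M^2}{\tau^2}\Bigr).
\end{equation}

The complete proof consists of Lemma~\ref{lem:parseval} and Theorem~\ref{thm:skew}; the last two sections are complements. Section~\ref{sec:general} treats the extension to evolution families with two-sided exponential bounds \cite[Theorem~4.2]{HHO}. Its original proof rests on the weighted Hardy inequality of Gurka and Opic--Kufner, which we replace by one piecewise affine cut-off. Section~\ref{sec:example} shows that observability can fail whenever the number \eqref{eq:kappa} is negative.

\section{Preliminaries}\label{sec:prelim}

Fix $\tau>0$ and complex Hilbert spaces $\DD$, $H$ and $Y$, with $\DD$ densely and continuously embedded in $H$. Let $A(t)\in\LL(\DD,H)$ and $C(t)\in\LL(\DD,Y)$ for $t\in[0,\tau]$. For each $v\in\DD$ we take $A(\cdot)v$ continuous and $\norm{C(\cdot)v}$ measurable, so that \eqref{eq:AH} makes sense. All we need from the evolution family is that, for $x\in\DD$, the function $u=U(\cdot,0)x$ satisfies
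\[
u\in C([0,\tau];\DD)\cap C^1([0,\tau];H),\qquad u'(t)+A(t)u(t)=0,\qquad u(0)=x.
\]
This is part of the setting of \cite{HHO}. It holds if each $-A(t)$, with domain $\DD$, generates a contraction semigroup and $A(\cdot)v$ is continuously differentiable for each $v\in\DD$; see \cite[Sections~5.3 and~5.4]{Pazy}.

The following lemma is the periodic form of the Plancherel step in \cite{BZ,Miller,HHO}. Applying resolvent bounds to Fourier coefficients is a familiar device, used for instance in \cite{Pruss}.

\begin{lemma}\label{lem:parseval}
Assume \eqref{eq:AH}. Let $h\in C([0,\tau];\DD)$ be piecewise $C^1$ as an $H$-valued function, with $h(0)=h(\tau)$. Then
\[
\int_0^\tau\norm{h(t)}^2\dt\le\frac1\tau\int_0^\tau\!\!\int_0^\tau\Bigl(m^2\norm{C(s)h(t)}^2+M^2\norm{h'(t)+A(s)h(t)}^2\Bigr)\dt\ds.
\]
\end{lemma}

\begin{proof}
Let $\xi_n=2\pi n/\tau$ and let $h_n=\tau^{-1/2}\int_0^\tau e^{-i\xi_nt}h(t)\dt\in\DD$ be the Fourier coefficients of $h$. For fixed $s$, those of $C(s)h$ are $C(s)h_n$ and, since $h(0)=h(\tau)$, those of $h'+A(s)h$ are $(i\xi_n+A(s))h_n$. Write \eqref{eq:AH} for the pair $(\xi_n,h_n)$, sum over $n\in\ZZ$ under the integral sign (all terms are non-negative), and apply Parseval's identity.
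\end{proof}

\section{Sufficiency of the test: skew-adjoint operators}\label{sec:skew}

We come to the main theorem. Admissibility of the observation operators is not required.

\begin{theorem}\label{thm:skew}
In the setting of Section~\ref{sec:prelim}, let the operators $A(t)$ be skew-adjoint, and assume \eqref{eq:AH} and \eqref{eq:osc}. If
\begin{equation}\label{eq:new}
L<\frac1M\qquad\text{and}\qquad\tau>\frac{\pi M}{\sqrt{1-L^2M^2}},
\end{equation}
then \eqref{eq:obs} holds with the constant $\kappa_\tau>0$ given by \eqref{eq:kappa}. In particular, for constant $C$,
\[
\int_0^\tau\norm{CU(t,0)x}^2\dt\ge\frac{\kappa_\tau}{m^2}\norm{x}^2,\qquad x\in\DD.
\]
\end{theorem}

\begin{proof}
Put $u(t)=U(t,0)x$, $\mu=\pi/\tau$ and $h(t)=\sin(\mu t)\,u(t)$. Then
\[
h'(t)+A(s)h(t)=\mu\cos(\mu t)\,u(t)+\sin(\mu t)\,\bigl(A(s)-A(t)\bigr)u(t).
\]
We have $\Re\langle A(r)v,v\rangle=0$ for all $r\in[0,\tau]$ and $v\in\DD$. Hence $\norm{u(t)}=\norm{x}$, and the two terms on the right are orthogonal for $\Re\langle\cdot,\cdot\rangle$. By Pythagoras' theorem and \eqref{eq:osc},
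\[
\norm{h'(t)+A(s)h(t)}^2\le\bigl(\mu^2\cos^2(\mu t)+L^2\sin^2(\mu t)\bigr)\norm{x}^2.
\]
Both $\cos^2(\mu t)$ and $\sin^2(\mu t)$ have integral $\tau/2$ over $[0,\tau]$, and $\norm{C(s)h(t)}\le\norm{C(s)u(t)}$. Thus Lemma~\ref{lem:parseval} gives
\[
\frac\tau2\norm{x}^2\le\frac{m^2}\tau\int_0^\tau\!\!\int_0^\tau\norm{C(s)u(t)}^2\dt\ds+\frac\tau2M^2(\mu^2+L^2)\norm{x}^2.
\]
This is \eqref{eq:obs} with the constant \eqref{eq:kappa}, which is positive by \eqref{eq:new}.
\end{proof}

\begin{remark}
\begin{enumerate}
\item Condition \eqref{eq:old} implies \eqref{eq:new}, so Theorem~\ref{thm:skew} contains \cite[Theorem~3.3]{HHO}. It also contains the refinement in \cite[Remark~3.4(1)]{HHO}. With the best choice of its parameter, that refinement requires $M^2(L+\pi/\tau)^2<1$, whereas \eqref{eq:new} says $M^2(L^2+\pi^2/\tau^2)<1$.
\item The variables $s$ and $t$ need not range over the same interval. Suppose that the average in \eqref{eq:AH} is taken over $[0,\tau_0]$ and that \eqref{eq:osc} holds for $s\le\tau_0$ and $t\le\tau$. The same proof then gives \eqref{eq:obs} with the average in $s$ taken over $[0,\tau_0]$.
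\end{enumerate}
\end{remark}

\section{Sufficiency of the test: families with exponential bounds}\label{sec:general}

We now drop skew-adjointness and assume that, for some $0<k\le K$ and $\alpha\le\beta$,
\begin{equation}\label{eq:growth}
ke^{\alpha t}\norm{x}\le\norm{U(t,0)x}\le Ke^{\beta t}\norm{x},\qquad t\in[0,\tau],\ x\in H.
\end{equation}
Groups of this type were studied in \cite{JZ2}, and evolution families in \cite[Section~4]{HHO}. In the latter work a suitable cut-off is shown to exist by means of a lower bound for the best constant in a weighted Hardy inequality. Such lower bounds come from testing on trapezoids, cf.\ \cite{OK}, and it is quicker to use a trapezoid directly.

\begin{theorem}\label{thm:general}
In the setting of Section~\ref{sec:prelim}, let $C(t)=C$ be constant. Assume \eqref{eq:osc} and \eqref{eq:growth}, and assume \eqref{eq:AH} with $A(s)+\beta$ in place of $A(s)$. Put
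\[
w(t)=\frac{k^2}{2K^2M^2}\,e^{-2(\beta-\alpha)t}-L^2.
\]
Suppose that $w(\tau)\ge0$ and that, for some $0<a<b<\tau$,
\[
\gamma:=\int_a^bw(t)\dt-\frac1a-\frac1{\tau-b}>0.
\]
Then, with $\kappa=2K^2M^2\gamma\min(1,e^{2\beta\tau})$,
\[
\int_0^\tau\norm{CU(t,0)x}^2\dt\ge\frac{\kappa}{m^2}\norm{x}^2,\qquad x\in\DD.
\]
\end{theorem}

\begin{proof}
Put $u(t)=e^{-\beta t}U(t,0)x$, $\varphi(t)=\min\bigl(\frac ta,1,\frac{\tau-t}{\tau-b}\bigr)$ and $h=\varphi u$. By \eqref{eq:growth} we have $ke^{-(\beta-\alpha)t}\norm{x}\le\norm{u(t)}\le K\norm{x}$, and therefore
\[
\norm{h'+(A(s)+\beta)h}^2=\norm{\varphi'u+\varphi\,(A(s)-A(t))u}^2\le2K^2\bigl(\varphi'^2+L^2\varphi^2\bigr)\norm{x}^2.
\]
Lemma~\ref{lem:parseval} for the operators $A(s)+\beta$ now gives
\[
m^2\int_0^\tau\norm{Ch(t)}^2\dt\ge2K^2M^2\norm{x}^2\int_0^\tau\bigl(w\varphi^2-\varphi'^2\bigr)\dt\ge2K^2M^2\gamma\norm{x}^2,
\]
because $w\ge0$ on $[0,\tau]$, $\varphi=1$ on $[a,b]$ and $\int_0^\tau\varphi'^2\dt=\frac1a+\frac1{\tau-b}$. It remains to use $\norm{Ch(t)}\le e^{-\beta t}\norm{CU(t,0)x}$.
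\end{proof}

\begin{remark}
\begin{enumerate}
\item The numerical hypotheses of \cite[Theorem~4.2]{HHO} are $w(\tau)>0$ and
\begin{equation}\label{eq:f}
\min(a,\tau-b)\int_a^bw(t)\dt>2.
\end{equation}
They imply ours, since $\frac1a+\frac1{\tau-b}\le2/\min(a,\tau-b)$. For admissible $C$, the conclusion extends to all $x\in H$ by density.
\item The test in that theorem is stated for all $\lambda\in\CC$, in the form
\begin{equation}\label{eq:complex}
\norm{x}^2\le\frac{m^2}\tau\int_0^\tau e^{2s\Re\lambda}\norm{Cx}^2\ds+M^2\Bigl(\frac1\tau\int_0^\tau e^{s\Re\lambda}\norm{(\lambda+A(s))x}\ds\Bigr)^2,
\end{equation}
but its proof normalizes $\beta=0$ and uses only $\lambda\in i\RR$. For $\beta\le0$, our hypothesis follows from \eqref{eq:complex} on the line $\Re\lambda=\beta$ by the Cauchy--Schwarz inequality. Our formulation loses no case for $\beta>0$ either. Indeed, for $x\ne0$, letting $\lambda\to-\infty$ in \eqref{eq:complex} gives $M\ge\tau$, and then the left-hand side of \eqref{eq:f} is at most $\tau^2/(2M^2)\le\frac12$. So \eqref{eq:f} is incompatible with \eqref{eq:complex} on the whole plane, whatever $\beta$ is. This is why we impose the test on one line.
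\end{enumerate}
\end{remark}

\section{Optimality: a transport system with time dependent coupling}\label{sec:example}

We finish by showing that \eqref{eq:new} cannot be relaxed, except possibly to include the case $M^2(L^2+\pi^2/\tau^2)=1$, which we do not decide. In the example, two transported components are coupled everywhere except in a narrow window that moves with the flow. A wave inside the window is never passed to the observed component, while the average in \eqref{eq:AH} is hardly affected by the window.

\begin{proposition}
Let $M,\tau>0$ and $L\ge0$ satisfy $M^2(L^2+\pi^2/\tau^2)>1$. There exist skew-adjoint operators $A(t)$ as in Section~\ref{sec:prelim}, a bounded operator $C$ and $m>0$ such that \eqref{eq:AH} and \eqref{eq:osc} hold, but $CU(t,0)x=0$ on $[0,\tau]$ for some non-zero $x\in\DD$.
\end{proposition}

\begin{proof}
Let $H=Y=L^2(\RR;\CC^2)$, $\DD=H^1(\RR;\CC^2)$ and $J(v_1,v_2)=(-v_2,v_1)$. Given $0<\delta<1$, choose $\chi,g\in C_c^\infty(0,\delta^2)$ with $0\le\chi\le1$ and $\chi g=g\ne0$. With $I=[0,\tau+\delta]$, define
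\[
A(t)v=v'+L\bigl(1-\chi(\cdot-t)\bigr)Jv,\qquad Cv=(\mathbf 1_{\RR\setminus I}\,v_1,\;v_2).
\]
The operators $A(t)$ are skew-adjoint, depend smoothly on $t$ and satisfy \eqref{eq:osc}. The function $u(t)=(g(\cdot-t),0)$ solves $\partial_tu+A(t)u=0$, and $Cu(t)=0$ on $[0,\tau]$.

It remains to check \eqref{eq:AH} for small $\delta$. Replacing $v(y)$ by $e^{i\xi y}v(y)$, we may take $\xi=0$. Below, $c$ denotes positive constants that may depend on $\delta$, $L$ and $\tau$, but not on $v\in\DD$.

Put $\nu=\pi/(\tau+3\delta)$. As in the classical proof of Wirtinger's inequality \cite[Section~7.7]{HLP}, take a real $p\in C_c^1(\RR)$ with $p(y)=\nu\cot(\nu(y+\delta))$ on $I$, so that $p'+p^2=-\nu^2$ on $I$. Since $\norm{v}^2=\norm{\mathbf 1_Iv_1}^2+\norm{Cv}^2$, integration by parts gives
\[
0\le\norm{v_1'-pv_1}^2=\norm{v_1'}^2+\int_\RR(p'+p^2)|v_1|^2\le\norm{v_1'}^2-\nu^2\norm{v}^2+c\norm{Cv}^2.
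\]
Another integration by parts, together with $4L|\langle v_1',v_2\rangle|\le\delta\norm{v_1'}^2+c\norm{Cv}^2$, yields
\[
\norm{v'+LJv}^2=\norm{v'}^2+L^2\norm{v}^2-4L\Re\langle v_1',v_2\rangle\ge\bigl((1-\delta)\nu^2+L^2\bigr)\norm{v}^2-c\norm{Cv}^2.
\]
On the other hand, $v'+LJv=A(s)v+L\chi(\cdot-s)Jv$ for every $s$, and $\int_0^\tau\chi(y-s)^2\ds\le\delta^2$ for every $y$. Young's inequality and averaging in $s$ give
\[
\norm{v'+LJv}^2\le\frac{1+\delta}\tau\int_0^\tau\norm{A(s)v}^2\ds+(1+\delta^{-1})\frac{L^2\delta^2}\tau\norm{v}^2.
\]
Combining the last two estimates, we obtain
\[
\Bigl(\frac{(1-\delta)\nu^2+L^2}{1+\delta}-\frac{L^2\delta}\tau\Bigr)\norm{v}^2\le c\norm{Cv}^2+\frac1\tau\int_0^\tau\norm{A(s)v}^2\ds.
\]
As $\delta\to0$, the factor on the left tends to $\pi^2/\tau^2+L^2>M^{-2}$. For small $\delta$ this proves \eqref{eq:AH} with $m^2=cM^2$.
\end{proof}

\end{document}
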